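# Pessimistic Optimal Transport Relaxations: Hidden Convexity and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal transport relaxation of Mahdian, Blanchet and Glynn minimizes a transport cost over a Wasserstein ball. We determine when the maximum over the same ball can be computed. For the cost $|x-y|^p$ and a ball of order $k\ge p$, the problem is NP-hard, already in the plane, unless $p=k=1$ or $p=k=2$. A single unused coordinate changes the answer. If the data lie in a hyperplane, then for all $p\le2\le k$ the maximum is the value of an explicit convex program. This covers the Wasserstein GAN loss under perturbations of order $2$ or $\infty$. For all remaining exponents the problem stays NP-hard however many coordinates are unused, and in high dimension it has no polynomial-time approximation scheme.

## 1 Introduction

Transport costs are often evaluated at a measure $\mu_0$ that is known only approximately, such as an empirical measure. Mahdian, Blanchet and Glynn [11] account for this by minimizing the cost over a Wasserstein ball around $\mu_0$, and they apply this relaxation to Wasserstein GANs. They mention that one could maximize instead, but set that option aside because it means maximizing a convex functional.

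We ask when this obstacle is real. The object of study is
$$H_\delta(\mu_0,\nu)=\sup\{W_p^p(\mu,\nu):\ W_k(\mu_0,\mu)\le\delta\},\tag{1}$$
where $\mu$ ranges over probability measures on $\mathbb R^d$ and $W_p$ is the Euclidean Wasserstein distance of order $p$. If the ball is a confidence region for the population, $H_\delta$ is the best upper confidence limit that the region gives for the transport cost. It is also the worst loss of a generator $\nu$ under adversarial perturbation of the data.

We say that there is a *spare direction* if the supports of $\mu_0$ and $\nu$ lie in a common affine hyperplane. This holds, for example, when one coordinate is constant, or when there are at most $d$ atoms in total. For finitely supported data and $p\le k$, we obtain the following classification. (For $k<p$ the supremum is infinite.)

| Exponents | Arbitrary data | Data with a spare direction |
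|---|---|---|
| $p=k=1$ or $p=k=2$ | polynomial time | polynomial time |
| $p\le2\le k$ and $p<k$ | NP-hard in $\mathbb R^2$ | polynomial time |
| all other pairs | NP-hard in $\mathbb R^2$ | NP-hard in $\mathbb R^3$ |

Thus the hard planar instances of the second row become easy when they are regarded as instances in $\mathbb R^3$. In the third row we also prove hardness of approximation within a constant factor when $d$ is unbounded.

The closest earlier work is that of Gallouët, Natale and Todeschi [8] on metric extrapolation, which is the penalized form of (1) for $p=k=2$. They give two convex formulations, one through Toland duality and one as a barycentric transport problem. The convexity of that case is theirs. The case $p=k=1$ is elementary. To our knowledge, the second and third rows are new.

Maximizing a *linear* functional over a Wasserstein ball reduces to a scalar dual problem [5]. Worst-case regret over such a ball is NP-hard [7]. Wasserstein barycenters are NP-hard in high dimension [2], but quadratic barycenters can be computed in polynomial time in fixed dimension [1]. In contrast, the hardness of (1) appears in dimension two.

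Our convex program combines two known devices: the lifting of a squared norm used for trust-region problems [4], and the concavity of optimal transport in its ground cost, exploited for instance in [13]. The hardness proof encodes a graph coloring in the Kantorovich potential, using a description of colorings by potential differences that goes back to Minty [12].

Section 2 gives the convex formulation, an interpretation and two examples. Section 3 states the hardness results. Proofs are in the Appendix.

## 2 Problem Formulation, Interpretation and Convexity

Throughout, $p\ge1$ is a fixed rational number, $k$ is a fixed rational number or $\infty$, and $\delta>0$. The data are probability measures
$$\mu_0=\sum_{i=1}^na_i\delta_{w_i},\qquad \nu=\sum_{j=1}^mb_j\delta_{y_j}$$
with positive weights. In algorithmic statements the data and $\delta$ are rational. We write $\Pi$ for the set of nonnegative matrices with row sums $a_i$ and column sums $b_j$.

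If $k<p$, moving mass $\varepsilon$ by a distance $\delta\varepsilon^{-1/k}$ shows that $H_\delta=\infty$. We therefore assume $p\le k$. Then
$$\max\{W_p(\mu_0,\nu),\delta\}\le H_\delta^{1/p}\le W_p(\mu_0,\nu)+\delta.\tag{2}$$
The upper bound is the triangle inequality. The lower bound $\delta$ follows by translating $\mu_0$ so that its mean moves away from that of $\nu$.

To obtain a convex problem, we describe the motion of atom $i$ by its mean displacement $u_i\in\mathbb R^d$ and its mean squared displacement $s_i$. Define
$$K=\Big\{(u,s):\ |u_i|^2\le s_i\text{ for all }i,\quad \sum_ia_is_i^{k/2}\le\delta^k\Big\},$$
where the last constraint means $\max_is_i\le\delta^2$ if $k=\infty$. Set
$$C_{ij}(u,s)=\big(|w_i-y_j|^2+2\langle u_i,w_i-y_j\rangle+s_i\big)^{p/2},$$
$$\bar H_\delta=\max_{(u,s)\in K}\ \min_{\pi\in\Pi}\ \sum_{i,j}\pi_{ij}C_{ij}(u,s).$$
For $p\le2\le k$, the set $K$ is compact and convex, and each $C_{ij}$ is concave on it. By linear programming duality, $\bar H_\delta$ is then the value of the convex program
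$$\max\Big\{\sum_ia_i\alpha_i+\sum_jb_j\beta_j:\ \alpha_i+\beta_j\le C_{ij}(u,s),\ (u,s)\in K\Big\}.\tag{3}$$

**Theorem 1.** *Let $p\le2\le k$. Then $H_\delta\le\bar H_\delta$, and $\bar H_\delta$ can be computed to relative error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Moreover:*

*(a) If there is a spare direction, then $H_\delta=\bar H_\delta$, the supremum in (1) is attained at a measure $\sum_ia_i\delta_{x_i}$, and*
$$H_\delta=\min_{\pi\in\Pi}\ \max\Big\{\sum_{i,j}\pi_{ij}|x_i-y_j|^p:\ \big\|(|x_i-w_i|)_i\big\|_{L^k(a)}\le\delta\Big\}.\tag{4}$$

*(b) If $p=k=2$, then $H_\delta=\bar H_\delta$ for all data.*

*(c) If $d\ge2$ and $\eta=\sqrt{2\log(4m)/(d-1)}<1$, then $H_\delta\ge(1-\eta)^{p/2}\bar H_\delta$ for all data.*

Identity (4) has an economic reading. A carrier must ship goods from suppliers to customers, and an adversary can relocate the suppliers within a budget. In (1) the carrier chooses the assignment after seeing the new locations. In (4) the carrier commits to it in advance. With a spare direction, the commitment costs nothing in the worst case.

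**Remark 1.** Part (c) shows that (3) is nearly exact whenever $d$ is much larger than $\log m$, even without a spare direction.

**Example 1: Cost of order 2.** Let $p=2$ and $\bar y_i=a_i^{-1}\sum_j\pi_{ij}y_j$. Exchanging the maximum and the minimum in $\bar H_\delta$ gives, for $k=2$,
$$H_\delta=\min_{\pi\in\Pi}\Big\{\sum_{i,j}\pi_{ij}|w_i-y_j|^2+2\delta\Big(\sum_ia_i|w_i-\bar y_i|^2\Big)^{1/2}\Big\}+\delta^2 .$$
This is the constrained version of the barycentric formulation in [8]. For $k=\infty$ and data with a spare direction, the same formula holds with $\sum_ia_i|w_i-\bar y_i|$ in place of the square root.

**Example 2: Cost of order 1 and the Wasserstein GAN loss.** For $p=k=1$ we have $H_\delta=W_1(\mu_0,\nu)+\delta$ (see Appendix A). The pessimistic loss then ranks generators exactly as the ordinary loss does. For $p=1$ and $k\in\{2,\infty\}$, problem (3) is a second-order cone program. The intermediate orders $1<k<2$ are intractable, as the next section shows.

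## 3 The Complexity of the Pessimistic Problem

An FPTAS is an algorithm that computes $H_\delta$ to relative error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. The next theorem shows that the list of tractable exponents in Section 2 is complete, even for this weak notion of tractability.

**Theorem 2.** *Let $p\le k$ and $(p,k)\notin\{(1,1),(2,2)\}$. Assume $\mathrm P\ne\mathrm{NP}$.*

*(a) There is no FPTAS for $H_\delta$ in dimension $d=2$.*

*(b) If $p>2$ or $k<2$, then for each fixed $d\ge2$ there is no FPTAS for data contained in a two-dimensional plane of $\mathbb R^d$.*

*(c) If $p>2$ or $k<2$, there is $\varepsilon_0=\varepsilon_0(p,k)>0$ such that no polynomial-time algorithm computes $H_\delta$ to relative error $\varepsilon_0$ when $d$ is part of the input. This holds even for data with a spare direction.*

The source of hardness is an atom of $\mu_0$ with separated, equally good destinations. Such an atom forces a difference of two Kantorovich potentials to avoid an interval. Other atoms carry these differences along the edges of a graph. When $p\le2\le k$, a spare direction lets the atom pass between its destinations without loss, and the obstruction disappears.

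**Remark 2.** The proof also covers metric extrapolation. Fix rational $p\in(1,\infty)\setminus\{2\}$ and $\lambda>1$. Unless $\mathrm P=\mathrm{NP}$, the quantity
$$\sup_\mu\{W_p^p(\mu,\nu)-\lambda W_p^p(\mu_0,\mu)\}$$
cannot be computed in the plane to additive error $\varepsilon$ in time polynomial in the input size and $1/\varepsilon$. So the convex formulations of [8] have no efficiently solvable analogue at these orders.

**Remark 3.** We do not treat $d=1$. We also leave open whether every fixed relative error can be achieved in polynomial time when $p\le2\le k$, $p<k$, and there is no spare direction.

## References

[1] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *J. Mach. Learn. Res.* 22, 2021.

[2] J. Altschuler and E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.* 4, 2022.

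[3] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

[4] A. Ben-Tal and M. Teboulle. Hidden convexity in some nonconvex quadratically constrained quadratic programming. *Math. Program.* 72, 1996.

[5] J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Math. Oper. Res.* 44, 2019.

[6] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[7] L.-B. Fiechtner and J. Blanchet. Wasserstein distributionally robust regret optimization. arXiv:2504.10796.

[8] T. Gallouët, A. Natale and G. Todeschi. Metric extrapolation in the Wasserstein space. arXiv:2407.10516.

[9] M. Garey, D. Johnson and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoret. Comput. Sci.* 1, 1976.

[10] M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

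[11] S. Mahdian, J. Blanchet and P. Glynn. Optimal transport relaxations with application to Wasserstein GANs. arXiv:1906.03317.

[12] G. Minty. A theorem on $n$-coloring the points of a linear graph. *Amer. Math. Monthly* 69, 1962.

[13] F.-P. Paty and M. Cuturi. Regularized optimal transport is ground cost adversarial. *ICML*, 2020.

[14] E. Petrank. The hardness of approximation: gap location. *Comput. Complexity* 4, 1994.

[15] R. Tamassia and I. Tollis. Planar grid embedding in linear time. *IEEE Trans. Circuits Syst.* 36, 1989.

## A Proof of Theorem 1

Let $I$ be a random index with law $a$.

**Upper bound.** A measure $\mu$ in the ball is the law of $w_I+U$ for some random vector $U$ with $\|U\|_{L^k}\le\delta$. Put $u_i=\mathbb E[U\mid I=i]$ and $s_i=\mathbb E[|U|^2\mid I=i]$. Since $k\ge2$, Jensen's inequality gives $(u,s)\in K$.

Given $\pi\in\Pi$, let $(I,J)$ have law $\pi$, with $J$ conditionally independent of $U$ given $I$. Since $p\le2$, Jensen's inequality gives
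$$W_p^p(\mu,\nu)\le\mathbb E|w_I+U-y_J|^p\le\sum_{i,j}\pi_{ij}C_{ij}(u,s).$$
Minimizing over $\pi$ proves $H_\delta\le\bar H_\delta$.

**Running time.** Let $F(u,s)=\min_\pi\sum\pi_{ij}C_{ij}(u,s)$, and consider the convex body
$$\{(u,s,t):(u,s)\in K,\ -1\le t\le F(u,s)\}.$$
It contains the ball of radius $\frac14\min(1,\delta^2)$ centered at $u=0$, $s_i=\delta^2/2$, $t=-1/2$. Its diameter is at most exponential in the input size. Weak membership is decided in polynomial time by evaluating the powers numerically and solving a transportation problem. The ellipsoid method [10, Section 4.3] therefore maximizes $t$ to additive error $\varepsilon$ in time polynomial in the input size and $\log(1/\varepsilon)$. Since $\bar H_\delta\ge\delta^p$ by (2), the same holds for relative error.

**Part (a).** Let $e$ be a unit normal to the hyperplane and $P$ the orthogonal projection onto $e^\perp$. For $(u,s)\in K$, set
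$$x_i=w_i+Pu_i+\sqrt{s_i-|Pu_i|^2}\;e .$$
Then $|x_i-w_i|^2=s_i$ and $|x_i-y_j|^p=C_{ij}(u,s)$. So $\sum a_i\delta_{x_i}$ lies in the ball and has cost $F(u,s)$. This proves equality and attainment.

Conversely, every $x$ admissible in (4) gives the point $u_i=x_i-w_i$, $s_i=|u_i|^2$ of $K$, with the same cost matrix. The minimax theorem on $K\times\Pi$ now gives (4).

For the remaining parts, fix a maximizer $(u,s)$ of $F$. Write $h_i=\sqrt{s_i-|u_i|^2}$ and $v_{ij}=w_i+u_i-y_j$, so that $C_{ij}=(|v_{ij}|^2+h_i^2)^{p/2}$.

**Part (b).** Given $I=i$, let $Z=\pm h_i\varepsilon^{-1/2}e_1$ with probability $\varepsilon/2$ each, and $Z=0$ otherwise. Then $\mathbb E[|u_I+Z|^2\mid I=i]=s_i$, so the law of $w_I+u_I+Z$ lies in the ball. Under any coupling with an index $J$ of law $b$,
$$\mathbb E|v_{IJ}+Z|^2\ge\mathbb E\big[|v_{IJ}|^2+h_I^2\big]-2\max_{i,j}|v_{ij}|\,\mathbb E|Z|\ge\bar H_\delta-O(\sqrt\varepsilon).$$
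Let $\varepsilon\to0$.

**Part (c).** Let $\theta_i$ be uniform on the unit sphere of a $(d-1)$-dimensional subspace orthogonal to $u_i$. The spherical cap bound [3, Lemma 2.2] gives
$$\mathbb P\big(|\langle\theta_i,v_{ij}\rangle|>\eta|v_{ij}|\big)\le2e^{-(d-1)\eta^2/2}=\frac1{2m}.$$
So we can choose $\theta_i$ avoiding all $m$ of these events. The points $x_i=w_i+u_i+h_i\theta_i$ satisfy $|x_i-w_i|^2=s_i$ and $|x_i-y_j|^2\ge(1-\eta)(|v_{ij}|^2+h_i^2)$. ∎

**The identity in Example 2.** Let $Z=\delta\varepsilon^{-1}e_1$ with probability $\varepsilon$, and $Z=0$ otherwise. Under any coupling,
$$\mathbb E|w_I+Z-y_J|\ge\mathbb E|w_I-y_J|+\delta-2\varepsilon\max_{i,j}|w_i-y_j|.$$
Let $\varepsilon\to0$ and use (2).

## B Proof of Theorem 2

The hypotheses imply $k>1$. Fix a rational $\lambda>1$. Positive constants $C$ and $\gamma$ depend only on $p,k,\lambda$ and may change from line to line.

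We use the following published results.

- Deciding 3-colorability of planar graphs is NP-complete [9].
- There is $\rho_0>0$ for which it is NP-hard to distinguish 3-colorable graphs from graphs in which every 3-coloring leaves at least a fraction $\rho_0$ of the edges monochromatic [14].
- A planar graph of maximum degree at most 4 can be drawn in polynomial time on an integer grid of polynomial size, with edges as internally disjoint grid paths [15].
- Łojasiewicz's inequality [6, Corollary 2.6.7]: if $f,g$ are continuous semialgebraic functions on a compact semialgebraic set, and $g$ vanishes wherever $f$ does, then $|g|\le c|f|^{1/N}$ for some $c$ and $N$.

All functions to which we apply the last result are semialgebraic, because the exponents are rational.

### B.1 The penalized problem

Let $\ell(r)=\lambda r^k$ if $k<\infty$. If $k=\infty$, let $\ell=0$ on $[0,1]$ and $\ell=\infty$ elsewhere. Define
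$$\Phi=\sup_U\big\{W_p^p(\operatorname{law}(w_I+U),\nu)-\mathbb E\,\ell(|U|)\big\},$$
where $U$ is jointly distributed with $I$ and has finite penalty. Then $\Phi=H_1$ if $k=\infty$, and $\Phi=\sup_{\delta>0}(H_\delta-\lambda\delta^k)$ otherwise.

Let $\Delta$ be the diameter of the data. Since $\Phi\ge0$ and $\lambda>1$, (2) shows that only radii $\delta\le C(1+\Delta)$ matter. This has two consequences.

First, $H_\delta$ is nondecreasing in $\delta$, so we may round radii up to a grid. Hence $\Phi$ is determined to additive error $\varepsilon<1$ by $(C(1+\Delta)/\varepsilon)^C$ values of $H_\delta$, each known to relative error $\varepsilon/(C(1+\Delta)^p)$.

Second, suppose that each $w_i$ is moved by at most $\eta\le1$, and that $\nu$ is moved by at most $\eta$ in $W_p$. Using the same $U$ in both problems shows that $\Phi$ changes by at most $C(1+\Delta)^{p-1}\eta$.

It therefore suffices to prove additive hardness for $\Phi$. We may build the instances from a fixed finite list of real algebraic constants and round them afterwards.

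### B.2 Sensors and switches

A *piece* is a pair $(w,\kappa)$ consisting of a point and a finitely supported probability measure. Its payoff is
$$f(x)=\int|x-y|^p\,\kappa(dy)-\ell(|x-w|).$$
This function is upper semicontinuous and tends to $-\infty$ at infinity. So its set $M$ of maximizers is nonempty and compact.

Given pieces $(w_i,\kappa_i)$, $i\le n$, put
$$\mu_0=\frac1n\sum_i\delta_{w_i},\qquad\nu=\frac1n\sum_i\kappa_i,\qquad V=\frac1n\sum_i\max f_i .$$
For a potential $\psi$ on $Y=\operatorname{supp}\nu$, call $|x-y|^p+\psi(y)$ the *price* of $y$ at $x$. Let $\phi_\psi(x)$ be the smallest price at $x$. Kantorovich duality reads
$$W_p^p(\mu,\nu)=\sup_\psi\Big\{\int\phi_\psi\,d\mu-\int\psi\,d\nu\Big\}.$$
Exchanging two suprema, as in Toland duality, gives
$$\Phi=\sup_\psi\frac1n\sum_i\Big\{\sup_x\big[\phi_\psi(x)-\ell(|x-w_i|)\big]-\int\psi\,d\kappa_i\Big\}.$$
Equivalently,
$$V-\Phi=\inf_\psi\frac1n\sum_i\Lambda_i(\psi),\tag{5}$$
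where
$$\Lambda_i(\psi)=\inf_x\Big\{\big[\max f_i-f_i(x)\big]+\int\big[|x-y|^p+\psi(y)-\phi_\psi(x)\big]\kappa_i(dy)\Big\}.$$
Both brackets are nonnegative. In particular, $\Lambda_i(\psi)=0$ if, at some point of $M_i$, every point of $\operatorname{supp}\kappa_i$ has the smallest price.

We need two kinds of pieces. The first has a single prescribed maximizer.

**Lemma 1.** *If $|z-y|>1$, there is a point $w$ strictly between $y$ and $z$ such that the piece $(w,\delta_y)$ has $M=\{z\}$.*

The proof is in Appendix C. We call this piece a *sensor for $y$ at $z$*.

The second kind is a *switch*. Its measure has support $A\cup B$, where
$$A=\{a^+,a^-\},\quad a^\pm=\alpha e_1\pm\beta e_2,\qquad B=\{b^+,b^-\},\quad b^\pm=-\alpha e_1\pm\beta e_2,$$
with $\alpha>0$ and $\beta\ge0$. We call $A$ and $B$ its terminals and $\mathbb Re_1$ its axis. Put
$$\tau(x)=|x-b^+|^p-|x-a^+|^p,\qquad M_0=\{x\in M:|x-a^+|=|x-a^-|\}.$$
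The function $\tau$ is nondecreasing along the axis, because $\xi\mapsto(\xi^2+\beta^2)^{p/2}$ is convex.

**Lemma 2.** *Let $d\ge2$, and suppose that $p>2$, or $k<2$, or $d=2$. There is a switch with algebraic parameters and with $w$ on its axis, such that $M_0$ is a nonempty subset of the axis and $T=\tau(M_0)$ is not an interval. If $p>2$ or $k<2$, one can take $\beta=0$ and parameters independent of $d$.*

The proof is in Appendix D. Since $T$ is compact, there are $t_-<t_+$ in $T$ with no point of $T$ between them. These numbers are algebraic by the Tarski–Seidenberg theorem. Define $t_0$ and $h>0$ by
$$t_\pm=t_0\pm\tfrac32h .$$

### B.3 The construction

Let $G$ be a graph without isolated vertices. We build a graph $\Gamma$ with three kinds of edges, meant to enforce the following conditions on a potential:
$$\textit{equal: }\psi(u)=\psi(v),\qquad\textit{near: }|\psi(u)-\psi(v)|\le2h,\qquad\textit{far: }|\psi(u)-\psi(v)|\ge h.$$
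We then draw $\Gamma$ using points called *nodes* and segments called *bonds*. Below, $L$ is a large integer depending only on $p,k,\lambda$.

*Layout for (a) and (b).* Here $G$ is planar. Replace each edge by two parallel edges, one near and one far. Replace each vertex by a path of equal edges, with one vertex for each incident edge, in cyclic order. The resulting graph $\Gamma$ is simple and planar, with maximum degree at most 3. Draw it on the grid and dilate the drawing by 2. The nodes are the grid points it visits, and the bonds are its unit segments. Finally, dilate by $L$.

*Layout for (c).* Label each edge $uv$ of $G$ far. For each such edge, add a new vertex joined to $u$ by a near edge and to $v$ by an equal edge. Use one coordinate for each vertex of $\Gamma$. Place a node at $2e_v$ for each vertex $v$ of $\Gamma$. For each edge $uv$ of $\Gamma$, place a node at $e_u+e_v$, bonded to $2e_u$ and $2e_v$. Dilate by $L/\sqrt2$. This layout has bounded diameter and lies in a hyperplane.

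Both layouts have the following properties:

- Distinct nodes are at distance at least $L$, and bonds have length $L$.
- Each edge of $\Gamma$ is a path of bonds that goes straight through at least one interior node.

By the parallelogram law, the midpoint of a bond is at distance at least $\sqrt3L/2$ from every node other than its endpoints.

*Switches.* Orient each edge of $\Gamma$. On each far edge, replace one straight interior node by a copy of the switch centered there. Align its axis with the path so that the path meets $A$ before $B$. Every bond now has a first end $E$ and a second end $E'$. Each end is an ordinary node or a terminal.

*Intervals.* Assign $[-2h,2h]$ to one bond of each near edge. Assign $[-t_0-h/2,\,-t_0+h/2]$ to one bond of each far edge. Assign $\{0\}$ to all other bonds.

*Sensors.* Consider a bond with interval $[c_-,c_+]$. On its line, define
$$\sigma(x)=\operatorname{dist}(x,E')^p-\operatorname{dist}(x,E)^p.$$
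At the two points at distance $L/100$ from the midpoint, $\sigma$ has opposite signs and absolute value at least $L/50-O(1)$. It is strictly monotone between them. So for large $L$ there are unique points $z,z'$ in this range with $\sigma(z)=c_+$ and $\sigma(z')=c_-$. Add a sensor at $z$ for each point of $E$, and a sensor at $z'$ for each point of $E'$.

Any point of the line is equidistant from the points of $E$, and likewise from those of $E'$. Therefore each of these sensors finds its own point cheapest within $E\cup E'$ if and only if
$$\psi\text{ is constant on }E\text{ and on }E',\qquad c_-\le\psi(E)-\psi(E')\le c_+.\tag{6}$$

This completes the instance. Up to congruence it uses a fixed finite list of pieces, all with algebraic parameters. In particular, $V$ and the data can be approximated in polynomial time.

### B.4 Colorable graphs

We show that $\Phi=V$ if $G$ has a proper coloring $\chi$ with values in $\{0,1,2\}$.

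Give all vertices of $\Gamma$ joined to a vertex $v$ of $G$ by equal edges (in the planar layout, all vertices of the path replacing $v$) the potential $h\chi(v)$. Extend $\psi$ along equal and near edges so that (6) holds.

Along a far edge, the required total drop in potential is one of $\pm h,\pm2h$. Take $\psi(A)-\psi(B)=t_\pm$, according to the sign of that drop. The remaining drop is $-t_0+h/2$ or $-t_0-h/2$, which is allowed on the distinguished bond. Thus (6) holds on every bond, and $|\psi|$ is bounded independently of $G$ and $L$.

Consider a switch. Choose $x\in M_0$ with $\tau(x)=\psi(A)-\psi(B)$. All points of $A\cup B$ have the same price at $x$. Every other point of $Y$ is at distance at least $L-O(1)$, so it is more expensive for large $L$. Hence $\Lambda_i(\psi)=0$.

Consider a sensor at a point $z$. Its own point is cheapest within $E\cup E'$, by (6), and is at distance at most $0.51L+O(1)$. Points belonging to nodes other than the endpoints of the bond are at distance at least $0.85L-O(1)$. They are more expensive for large $L$.

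The only remaining competitor is the opposite terminal of an adjacent switch. Suppose that the bond ends at $A$. Then $z$ lies on the positive axis of the switch, at distance at least $0.49L$ from its center. For large $L$ it lies beyond $M_0$. Monotonicity of $\tau$ gives
$$\tau(z)\ge t_+\ge\psi(A)-\psi(B),$$
so $B$ is no cheaper than $A$ at $z$. If the bond starts at $B$, the same argument gives $\tau(z)\le t_-$, so $A$ is no cheaper than $B$.

Thus every $\Lambda_i(\psi)$ vanishes, and (5) gives $\Phi=V$. From now on $L$ is fixed.

### B.5 Recovering a coloring

Fix any $\psi$ and $\varepsilon\in(0,1)$. Call piece $i$ *good* if $\Lambda_i(\psi)<\varepsilon$. For a good piece there is a point $x$ with $f_i(x)>\max f_i-\varepsilon$, at which every point of $\operatorname{supp}\kappa_i$ is within $C\varepsilon$ of the smallest price.

Łojasiewicz's inequality on $\{f_i\ge\max f_i-1\}$ gives $x^*\in M_i$ with $|x-x^*|\le C\varepsilon^\gamma$. Consequently
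$$|x^*-y|^p+\psi(y)\le|x^*-y'|^p+\psi(y')+C\varepsilon^\gamma\tag{7}$$
for all $y\in\operatorname{supp}\kappa_i$ and all $y'\in Y$ within distance $2L$ of $w_i$.

The constants are uniform because there are finitely many types of pieces. They are also independent of $d$. Indeed, in (b) and (c) each piece lies on a line, so its payoff depends only on the coordinate along that line and the distance from it.

If all sensors of a bond are good, (7) gives (6) up to an error $C\varepsilon^\gamma$.

Suppose that a switch and the sensors of its two bonds are good. Then $|\psi(a^+)-\psi(a^-)|\le C\varepsilon^\gamma$, and (7) yields
$$\big||x^*-a^+|^p-|x^*-a^-|^p\big|\le C\varepsilon^\gamma,\qquad|\psi(a^+)-\psi(b^+)-\tau(x^*)|\le C\varepsilon^\gamma .$$
Łojasiewicz's inequality on $M$, applied to the first bound, shows that $x^*$ is within $C\varepsilon^\gamma$ of $M_0$, after decreasing $\gamma$. So $\psi(a^+)-\psi(b^+)$ is within $C\varepsilon^\gamma$ of $T$.

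Every element of $T-t_0+[-h/2,h/2]$ has absolute value at least $h$. Summing along a path, we conclude that an edge of $\Gamma$ made of $N$ pieces, all good, satisfies its intended condition up to an error $CN\varepsilon^\gamma$.

For each vertex $v$ of $G$, let $\psi_v$ be the potential at a vertex of $\Gamma$ representing it. Choose $\xi$ uniformly in $[0,1)$ and color $v$ by
$$\lfloor\psi_v/h+\xi\rfloor\bmod3 .$$
Suppose that $\eta<1$ and
$$1-\eta\le|\psi_u-\psi_v|/h\le2+\eta.\tag{8}$$
Then the two integer parts differ by 1 or 2, except with probability at most $\eta$. So the edge $uv$ is monochromatic with probability at most $\eta$.

**Parts (a) and (b).** Both $n$ and $\Delta$ are polynomial in the size of $G$. Suppose that $V-\Phi<\varepsilon/n$. By (5), some $\psi$ makes all pieces good. Then (8) holds on every edge of $G$ with $\eta=Cn\varepsilon^\gamma$.

Choose $\varepsilon$ inverse-polynomial in the size of $G$, so that $\eta<1/|E(G)|$. The expected number of monochromatic edges is then below one, so $G$ is 3-colorable. Hence $\Phi=V$ for 3-colorable graphs, and $\Phi\le V-\varepsilon/n$ for all others. By Section B.1, an FPTAS for $H_\delta$ would decide planar 3-colorability. The same gap proves Remark 2.

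**Part (c).** Each edge of $G$ contributes 13 pieces: one switch, and two sensors on each of six bonds. Suppose that $V-\Phi<\varepsilon^2$. By (5) and Markov's inequality, some $\psi$ makes all but a fraction $\varepsilon$ of the pieces good. Then (8) holds with $\eta=C\varepsilon^\gamma$ on all but a fraction $13\varepsilon$ of the edges.

Some coloring therefore leaves at most a fraction $13\varepsilon+C\varepsilon^\gamma$ of the edges monochromatic. Fix $\varepsilon$ so that this is less than $\rho_0$. It is then NP-hard to distinguish $\Phi=V$ from $\Phi\le V-\varepsilon^2$.

Since $\Delta$ is bounded, Section B.1 shows that a sufficiently small constant relative error for $H_\delta$ would make this distinction. The argument is valid in any larger ambient dimension, so we may append a zero coordinate to keep a spare direction after rounding. ∎

## C Proof of Lemma 1

Let $R=|z-y|$. Put $s=1$ if $k=\infty$, and otherwise put
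$$s=\Big(\frac{pR^{p-1}}{\lambda k}\Big)^{1/(k-1)}.\tag{9}$$
Since $R>1$, $\lambda>1$ and $p\le k$, we have $0<s<R$. Take $w$ on the segment from $y$ to $z$, at distance $D=R-s$ from $y$.

On the sphere $|x-w|=r$, the payoff is at most $(D+r)^p-\ell(r)$, with equality only at the point farthest from $y$. If $k=\infty$, the unique best radius is $1$. If $k<\infty$, the derivative in $r$ has the sign of
$$p(1+D/r)^{p-1}r^{p-k}-\lambda k.$$
This expression is strictly decreasing, because $(p,k)\ne(1,1)$, and it vanishes at $r=s$. ∎

## D Proof of Lemma 2

**Case 1: $p>2$.** Take $w=0$ and $\kappa=\frac12(\delta_{e_1}+\delta_{-e_1})$. On the sphere $|x|=r>0$, the transport term is
$$\tfrac12\sum_\pm(1+r^2\pm2x_1)^{p/2}.$$
It is even and strictly convex in $x_1$, so it is maximal only at $\pm re_1$. Since $k>2$, for small $r>0$ we have
$$f(re_1)-f(0)\ge(1+r^2)^{p/2}-1-\ell(r)>0.$$
Thus $M=M_0$ is a symmetric subset of the axis that omits $0$. On the axis, $\tau$ is odd and vanishes only at $0$. So $T$ is nonempty and symmetric, and it omits $0$.

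**Case 2: $p\le2\le k$ and $d=2$.** Here $p<k$. Take $w=0$, and let $\kappa$ be uniform on the four points $(\pm\alpha,\pm\alpha)$, with $\alpha>0$ small and rational. As $\alpha\to0$, $f(x)$ tends to $|x|^p-\ell(|x|)$. This limit is zero at $0$ and positive for small $x\ne0$. So $0\notin M$ for small $\alpha$.

On the circle $|x|=r$, put $S=r^2+2\alpha^2$. The transport term equals
$$\tfrac12g\big((x_1+x_2)^2\big)+\tfrac12g\big((x_1-x_2)^2\big),$$
where, for $0\le v\le2r^2$,
$$g(v)=\tfrac12\sum_\pm(S\pm2\alpha\sqrt v)^{p/2}=S^{p/2}\sum_{j\ge0}\binom{p/2}{2j}\Big(\frac{4\alpha^2v}{S^2}\Big)^j .$$
The coefficients with $j\ge1$ are nonpositive, so $g$ is concave. Its two arguments have mean $r^2$, so the maximum on the circle is attained at $\pm re_1$.

In the plane, $M_0$ is exactly the intersection of $M$ with the axis. It is therefore nonempty and symmetric, and it omits $0$. We conclude as in Case 1.

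**Case 3: $k<2$.** Take a sensor from Lemma 1 with $R$ rational, in coordinates where
$$w=0,\qquad y=b=-De_1,\qquad z=se_1.$$
Put $\rho=\frac12\min(s,D)$ and $a=\rho e_1$. We choose $R$ so that
$$(2-k)\rho D>(k-p)s^2.\tag{10}$$
This is automatic if $p=k$. If $p<k$, it holds for large $R$, because (9) gives $s/D\to0$.

For $\theta\in[0,1]$, let $M_\theta$ be the set of maximizers of
$$f_\theta(x)=\theta|x-a|^p+(1-\theta)|x-b|^p-\lambda|x|^k .$$
At radius $r>s$, the derivative along any ray from $0$ is at most $p(D+r)^{p-1}-\lambda kr^{k-1}<0$. Hence $M_\theta$ lies in the ball of radius $s$.

*All maximizers lie on the axis.* Suppose that $x\in M_\theta$ does not, and put $r=|x|$. The map $x\mapsto(|x-a|^2,|x-b|^2)$ has rank two at $x$. So for $t$ near $1$ there is a point $x_t$ at which both squared distances are multiplied by $t$. The identity
$$\frac{D|x-a|^2+\rho|x-b|^2}{D+\rho}=|x|^2+\rho D$$
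gives
$$f_\theta(x_t)=Qt^{p/2}-\lambda\big(t(r^2+\rho D)-\rho D\big)^{k/2},$$
where $Q=\theta|x-a|^p+(1-\theta)|x-b|^p>0$. The first derivative vanishes at $t=1$. Using this, the second derivative there equals
$$\frac{pQ}4\Big[(2-k)\frac{\rho D}{r^2}-(k-p)\Big].$$
This is positive by (10) and $r\le s$, which contradicts maximality.

*The maximizers jump across $a$.* For $\theta>0$ we have $a\notin M_\theta$, because $p<2$ and
$$f_\theta(a+\xi e_1)+f_\theta(a-\xi e_1)-2f_\theta(a)\ge2\theta\xi^p-O(\xi^2)>0$$
for small $\xi>0$.

Let $\Theta_\pm$ be the set of $\theta$ for which $M_\theta$ has a point with $\pm(x_1-\rho)\ge0$. These sets are closed and cover $[0,1]$. At $\theta=0$ the only maximizer is $z$, so $0\in\Theta_+\setminus\Theta_-$. At $\theta=1$, comparison of $x$ with $-x$ shows that every maximizer has $x_1\le0$, so $1\in\Theta_-\setminus\Theta_+$.

By connectedness, $\Theta_+\cap\Theta_-$ is a nonempty subset of $(0,1)$. It is semialgebraic and defined over the real algebraic numbers, so it contains an algebraic $\theta$.

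Take $\kappa=\theta\delta_a+(1-\theta)\delta_b$ for this $\theta$. Its maximizers form two nonempty compact subsets of the axis, one on each side of $a$. The function $\tau(x)=|x-b|^p-|x-a|^p$ is nondecreasing on the axis and strictly increasing between $b$ and $a$. So its maximum over the left set is less than $\tau(a)$, while its minimum over the right set is at least $\tau(a)$. Hence $T$ is not an interval. Translating the midpoint of $a$ and $b$ to the origin gives the required switch, with $\beta=0$. ∎
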